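# A Second Welfare Theorem for Learning in Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

When preferences are known, every efficient matching can be made stable by suitable transfers (Shapley and Shubik, 1971). We ask whether the same holds for learning algorithms. A platform runs an arbitrary bandit algorithm to choose matchings, and must set transfers using only the data that this algorithm collects. We show that sublinear welfare regret always permits sublinear cumulative Subset Instability, and we determine the exchange rate. If at most $k$ pairs can be matched per round, welfare regret $W$ over $T$ rounds yields instability $\widetilde O(T^{1-1/k}W^{1/k}+\sqrt T)$, and the exponent $1/k$ cannot be improved. One pricing rule attains this bound for unstructured, typed and separable linear preferences, and is nearly optimal for each individual matching algorithm. The worst exchange rate is realized by Thompson sampling: its Bayesian welfare regret is polylogarithmic, yet its Bayesian instability under the best possible transfers is $T^{1-1/k+o(1)}$.

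## 1 Introduction

A matching platform decides who is matched with whom and who pays what. These decisions need not be made by the same system. A platform may already have a recommendation engine that learns good matches, and wish to add prices that keep its users from leaving. Classical theory supports this division of labor. In the assignment model of Shapley and Shubik [SS71], stable outcomes are efficient (the first welfare theorem), and efficient matchings can be supported by stable transfers (the second).

Jagadeesan, Wei, Wang, Jordan and Steinhardt [JWW+21] brought this model to the bandit setting. Their loss, *Subset Instability*, is the least subsidy that makes an outcome stable. It is at least the loss in welfare, so the first welfare theorem carries over to learning. Their algorithm, MatchUCB, chooses matchings and transfers together and has cumulative instability $\widetilde O(\sqrt T)$. We study the other direction: *can every algorithm that learns an efficient matching be made stable by prices alone?*

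The difficulty is that the algorithm controls the data. It has no reason to learn about a pair once that pair is known to be useless for welfare, although the pair may still block. We make three contributions. (i) We give a pricing rule that is nearly optimal for every matching algorithm. (ii) We prove a second welfare theorem for learning with a tight rate. (iii) We show that Thompson sampling exhibits the worst case of this theorem.

**Pricing a given algorithm.** Our rule weights each possible violation of stability by its likelihood and minimizes the largest weighted violation. It needs no knowledge of the algorithm or the horizon.

**Theorem 1.1** (Informal, see Theorem 4.1). *For every matching algorithm, the worst-case instability of this rule is within a factor polylogarithmic in $T$ of that of any other pricing rule, including one tailored to the algorithm.*

The proof also gives a converse to the analysis of MatchUCB. Any algorithm with instability $\widetilde O(\sqrt T)$ must select outcomes that are, on average, nearly stable for upper confidence bounds on the utilities (Corollary 4.3).

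**The exchange rate between welfare and stability.** Let $k$ be the largest number of pairs that can be matched in one round.

**Theorem 1.2** (Informal, see Theorems 5.1, 5.4 and 5.7). *Every matching algorithm with welfare regret $W$ can be priced to have instability $\widetilde O(T^{1-1/k}W^{1/k}+\sqrt T)$, in both the worst-case and the Bayesian sense. The exponent is tight for every $k\ge2$.*

The reason for the exponent is as follows. A matching is inefficient only if a whole alternating path or cycle is profitable, which may require $k$ simultaneous estimation errors. A price vector can fail because of a single error. Data that give $k$ simultaneous errors probability $p$ can leave a single error with probability $p^{1/k}$.

**Thompson sampling.** Posterior sampling usually inherits the Bayesian guarantees of optimistic algorithms [RV14]. Here it does not, however its transfers are chosen.

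**Theorem 1.3** (Informal, see Theorem 6.1). *In a $k\times k$ market with the uniform prior, Thompson sampling has Bayesian welfare regret $O(\log^3T)$. Its Bayesian instability under the best pricing rule is $T^{1-1/k+o(1)}$.*

| Matching algorithm | Welfare regret | Instability under the best transfers |
|---|---|---|
| MatchUCB [JWW+21] | $\widetilde O(\sqrt T)$ | $\widetilde O(\sqrt T)$ |
| Worst algorithm with a given guarantee | $\widetilde O(T^\alpha)$, $\frac12\le\alpha<1$ | $T^{1-(1-\alpha)/k+o(1)}$ |
| Thompson sampling (Bayesian) | $O(\log^3T)$ | $T^{1-1/k+o(1)}$ |

*Table 1: Rates in a fixed $k\times k$ market, $k\ge2$, with unstructured preferences and Gaussian noise.*

### 1.1 Related work

The closest result is due to Martinez, Garrido-Lucero and Grandi [MGG25, Theorem 3.6]. They show that with *known* utilities, the least Subset Instability of a matching over all prices equals its welfare gap. We determine what replaces this identity under bandit feedback. Work on learning with transfers [JWW+21, MWX+22, EPR22] designs allocation and prices jointly using optimism, or fixes a transfer rule in advance [CS22].

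Attaching payments to a given allocation algorithm is a theme of mechanism design [HL10, BKS10]. It is also known that bandit data may be insufficient for computing truthful payments [BSS09, DK09]. Those works concern truthfulness, and the reductions alter the allocation. We concern ourselves with stability and leave every matching unchanged.

O'Donoghue, Lattimore and Osband [OLO21] show that Thompson sampling can fail in zero-sum games against an informed opponent. Kong, Yin and Li [KYL22] analyze it in matching markets without transfers. In our setting it learns the right matching quickly, and the obstruction applies to every way of computing prices from its data. The difference between coordinatewise and joint confidence regions is familiar from combinatorial bandits, where joint regions improve welfare regret [CTPL15, PBPV20].

Our proofs borrow change of measure from Lai and Robbins [LR85]. The thresholds in Lemma 5.5 are Weitzman's reservation values [Wei79], and that lemma uses independence in the spirit of fixed-price bilateral trade [McA08].

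## 2 Preliminaries

There are $N$ agents, divided into customers and providers. Agent $a$ has utility $u_a(a')\in[-1,1]$ for a partner $a'$ on the other side, and $u_a(a)=0$ for being unmatched. We regard $u$ as a vector with $d\le N^2/2$ coordinates $e=(a,a')$. The weight of a pair is $w_u(i,j)=u_i(j)+u_j(i)$.

Fix the set of agents present. For a matching $X$, let $\mu(a)$ be the partner of $a$, with $\mu(a)=a$ if $a$ is unmatched. Let $w_u(X)$ be the total weight, and put
$$\operatorname{gap}(X;u)=\max_{X'}w_u(X')-w_u(X).$$
Transfers $\tau$ are always zero-sum: $\tau_i+\tau_j=0$ for matched pairs, and $\tau_a=0$ for unmatched agents. Subset Instability [JWW+21] is
$$I(X,\tau;u)=\max_S\Big(\max_{X'\text{ on }S}w_u(X')-\sum_{a\in S}\big(u_a(\mu(a))+\tau_a\big)\Big),$$
where $S$ ranges over sets of present agents. Clearly $I\ge\operatorname{gap}$.

**Deviations.** A *deviation* $c$ is either a customer–provider pair $\{i,j\}\notin X$ or a singleton $\{a\}$ with $a$ matched. There are at most $N^2$ deviations. Their gains before transfers are the linear forms
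$$g_{\{i,j\}}(u)=w_u(i,j)-u_i(\mu(i))-u_j(\mu(j)),\qquad g_{\{a\}}(u)=-u_a(\mu(a)).$$
Write $\tau(c)=\sum_{a\in c}\tau_a$ and $x_c(\tau;u)=(g_c(u)-\tau(c))^+$. Then $I$ is the largest sum of $x_c$ over a family of disjoint deviations. Hence
$$\max_c x_c\le I\le\min\Big\{N\max_cx_c,\ \sum_cx_c\Big\}.\tag{1}$$

We use the following form of the usual duality for the assignment game.

**Lemma 2.1.** *Let $h_c$ be real numbers such that no $\tau$ satisfies $\tau(c)\ge h_c$ for all deviations $c$. Then there is a nonempty family $Z$ of disjoint deviations, at most two of them singletons, such that $\sum_{c\in Z}h_c>0$ and*
$$g_Z(v):=\sum_{c\in Z}g_c(v)\le\operatorname{gap}(X;v)\quad\text{for every }v.$$

*Proof.* Form a digraph with one node for each pair of $X$ and an extra node $0$. Let $\nu(a)$ be the node of $a$'s pair, or $0$ if $a$ is unmatched. For a customer $i$ and a provider $j$, represent $\{i,j\}$ by an arc $\nu(i)\to\nu(j)$, represent $\{i\}$ by $\nu(i)\to0$, and represent $\{j\}$ by $0\to\nu(j)$.

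Give each pair of $X$ a potential equal to its customer's payment, and give node $0$ potential zero. Then $\tau(c)$ is the potential at the head of its arc minus the potential at the tail. An infeasible system of difference constraints has a simple directed cycle $Z$, possibly a loop, with $\sum_Zh_c>0$.

Customers sit at tails and providers at heads, so the deviations in $Z$ are disjoint. Singletons touch node $0$, so there are at most two. If $Z$ contains a matched agent, it both enters and leaves that agent's node, and so contains the partner too. Replacing these pairs of $X$ by the pairs in $Z$ gives a matching $X'$ with $w_v(X')-w_v(X)=g_Z(v)$. ∎

## 3 Learning Problem and Feedback Model

We use the model of [JWW+21] with Gaussian noise. The unknown $u$ lies in a known compact class $\mathcal U\subseteq[-1,1]^d$. In each round $t=1,\dots,T$, where $T\ge3$:

1. Sets $\mathcal I^t$ of customers and $\mathcal J^t$ of providers arrive, according to an arbitrary fixed sequence.
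2. A *matching policy* selects a matching $X^t$ between them.
3. A *pricing rule* selects transfers $\tau^t$ for $X^t$.
4. Each matched agent $a$ reports $u_a(\mu^t(a))$ plus independent $\mathcal N(0,1)$ noise.

Let $k=\max_t\min\{|\mathcal I^t|,|\mathcal J^t|\}$, and assume $k\ge1$. Both $X^t$ and $\tau^t$ are functions of past reports and of a shared random seed, which is independent of $u$ and the noise. Thus the pricing rule may see the policy's internal randomness, but cannot influence the matchings. Both may depend on $T$.

Welfare regret and instability are
$$W_T(u)=\mathbb E_u\sum_t\operatorname{gap}(X^t;u),\qquad R_T(u)=\mathbb E_u\sum_tI(X^t,\tau^t;u).$$
We write $\overline W_T,\overline R_T$ for their suprema over $\mathcal U$, and $W_T^{\rm B},R_T^{\rm B}$ for their averages under a prior.

### 3.1 Preference structure

Call $\mathcal U$ *private* if it is a product $\prod_a\mathcal U_a$ over agents. Call it a *lattice* if it is closed under coordinatewise maximum and minimum. These notions cover the three classes of [JWW+21]:

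- Unstructured preferences, $\mathcal U=[-1,1]^d$, are private.
- Separable linear preferences, in which each agent has its own unknown coefficient vector, are private.
- Typed preferences, in which $u_a(a')$ depends only on the known types of $a$ and $a'$, form a lattice.

We say that $\mathcal U$ has *block size* $b$ if it is a product over blocks of at most $b$ coordinates. Every class has block size at most $d$, and the unstructured class has $b=1$. Our bounds contain a factor $(N\log T)^{O(b)}$. It is polylogarithmic in $T$ for any fixed market, and is also polynomial in $N$ for unstructured preferences.

### 3.2 Likelihoods and confidence widths

We omit the round index when it is clear. Let $n_e$ and $\bar y_e$ be the number and mean of past reports on coordinate $e$, with $\bar y_e=0$ if $n_e=0$. Define
$$\ell(v)=\tfrac12\sum_en_e(v_e-\bar y_e)^2,\qquad\hat u\in\arg\min_{\mathcal U}\ell,\qquad\Lambda(v)=e^{\ell(\hat u)-\ell(v)}\in(0,1].$$
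The likelihood ratio of $v$ to the true $u$ is $Q(v)=e^{\ell(u)-\ell(v)}$. So for every nonnegative function $F$ of the seed and past reports,
$$\mathbb E_u[Q(v)F]=\mathbb E_v[F].\tag{2}$$

Let $r_0=\sqrt{6\log(NT)}$ and $r=Nr_0$. Let $G$ be the event that $\sqrt{n_e}\,|\bar y_e-u_e|\le r_0$ for all $e$ in the current round. A union bound over coordinates and sample sizes gives $\mathbb P_u(G^c)\le1/(NT^2)$.

Call $v\in\mathcal U$ *plausible* if $\sqrt{n_e}\,|v_e-\bar y_e|\le r$ for all $e$. On $G$, the true $u$ is plausible, and
$$\Lambda(v)\ge(4NT)^{-k}\ \Longrightarrow\ v\text{ is plausible}.\tag{3}$$
Indeed, $2\ell(v)\le2\ell(u)+2k\log(4NT)\le(d+k)r_0^2\le r^2$.

Finally, the *width* of the selected matching is $\omega=\sum_{a\text{ matched}}\min\{2,\,2r/\sqrt{n_{a,\mu(a)}}\}$. Each count in this sum increases by one after the round. Therefore, on every sample path,
$$\sum_t\omega^t\le3N^2r\sqrt T,\qquad\sum_t(\omega^t)^2=O(N^3r^2\log T).\tag{4}$$

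## 4 Pricing a Given Matching Policy

**LikelihoodPrice.** Given the policy's matching $X$, choose transfers attaining
$$\lambda=\min_\tau\ \max_c\ \max_{v\in\mathcal U}\ \Lambda(v)\,x_c(\tau;v).$$

The objective is continuous, and it is at most $4$ at $\tau=0$. The singleton deviations at $v=\hat u$ show that a value of at most $4$ forces $|\tau_a|\le5$. So the minimum is attained, and the outcome has instability at most $7N$. In particular, the rounds in which $G$ fails contribute at most $7$ to $R_T(u)$.

**Theorem 4.1.** *Let $\mathcal U$ have block size $b$, and fix any matching policy. If some pricing rule has worst-case instability $\overline R'_T$, then LikelihoodPrice has*
$$\overline R_T\le(N\log T)^{O(b)}\,(\overline R'_T+1).$$

Fix the true $u$. For a set $S$ of blocks, let $\Lambda_S(v)$ be the factor of $\Lambda(v)$ contributed by those blocks. It is at most $1$, because $\hat u$ minimizes $\ell$ block by block. Put $D=\max_{|S|\le4}1/\Lambda_S(u)\ge1$.

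Each $g_c$ involves at most four blocks. Apply the definition of $\lambda$ to the vector equal to $u$ on those blocks and to $\hat u$ elsewhere. This gives $x_c(\tau;u)\le D\lambda$, and so
$$I(X,\tau;u)\le ND\lambda.\tag{5}$$

The vector $v$ that determines $\lambda$ depends on the data, so (2) does not apply to it. The next lemma replaces it by a member of a small fixed set. Its proof is in Appendix A.

**Lemma 4.2.** *Fix $u$ and $s\ge1$, and let $K_s=(N\log T)^{Csb}$ for a sufficiently large absolute constant $C$. There is a deterministic set $V_s\subseteq\mathcal U$ with $|V_s|\le K_s$ such that the following holds on $G$ in every round. For every plausible $v$ and every linear form $f$ with at most $s$ nonzero coefficients, each $\pm1$, some $v'\in V_s$ satisfies*
$$f(v')\ge f(v)\qquad\text{and}\qquad D\Lambda(v)\le K_sQ(v').$$

Taking $v=\hat u$ and $f=0$ gives $D\le K_1\sum_{v'\in V_1}Q(v')$ on $G$. By (2) and (4),
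$$\mathbb E_u[\mathbf 1_GD]\le K_1^2,\qquad\sum_t\mathbb E_u[\mathbf 1_GD\omega]\le3K_1^2N^2r\sqrt T.\tag{6}$$

*Proof of Theorem 4.1.* Let $\sigma$ be the transfers of the other rule, and put
$$M=\max_c\ \max_{v\text{ plausible}}\Lambda(v)\,x_c(\sigma;v).$$
On $G$, the vector $\hat u$ is plausible, and every implausible $v$ has $\Lambda(v)\le1/(8T)$ by (3). Since $x_c(\sigma;v)\le x_c(\sigma;\hat u)+8$, the objective of LikelihoodPrice at $\sigma$ is at most $M+1/T$. Hence $\lambda\le M+1/T$.

Lemma 4.2 with $f=g_c$, together with (1), gives $DM\le K_4\sum_{v'\in V_4}Q(v')I(X,\sigma;v')$ on $G$. By (2),
$$\sum_t\mathbb E_u[\mathbf 1_GDM]\le K_4^2\,\overline R'_T.\tag{7}$$
Now (5) and (6) give $R_T(u)\le NK_4^2\overline R'_T+NK_1^2+7$. ∎

**Optimism is necessary.** For unstructured preferences, let $u^z_e$ be the largest value of $v_e$ subject to $\Lambda(v)\ge e^{-z^2/2}$. When $|\bar y_e|\le1$ and $n_e\ge1$, this is the usual upper confidence bound $\min\{1,\bar y_e+z/\sqrt{n_e}\}$.

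**Corollary 4.3.** *For unstructured preferences, let an algorithm select outcomes $(X^t,\sigma^t)$ with worst-case instability $\overline R'_T$. For every $u$ and every $z\ge0$ with $z^2\le\log T$,*
$$\mathbb E_u\sum_tI(X^t,\sigma^t;u^{z,t})\le(N\log T)^{O(1)}e^{z^2}(\overline R'_T+1).$$

In particular, if $\overline R'_T=\widetilde O(\sqrt T)$ and $z^2=\beta\log T$ with $\beta<1/2$, the left side is $o(T)$.

*Proof.* For a pair $c=\{i,j\}$, obtain $v$ from $\hat u$ by raising coordinates $(i,j)$ and $(j,i)$ to their values in $u^z$. For a singleton, take $v=\hat u$. Then $\Lambda(v)\ge e^{-z^2}$, so $v$ is plausible on $G$. Since $u^z\ge\hat u$, we have $x_c(\sigma;u^z)\le x_c(\sigma;v)$.

Thus $I(X,\sigma;u^z)\le Ne^{z^2}M$ on $G$, and (7) applies. Off $G$, use $I(X,\sigma;u^z)\le I(X,\sigma;u)+4N$. ∎

## 5 Regret Bounds

### 5.1 Worst-case guarantees

**Theorem 5.1.** *Let $\mathcal U$ be private or a lattice, with block size $b$. For every matching policy, LikelihoodPrice has*
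$$\overline R_T\le(N\log T)^{O(b)}\Big(T^{1-1/k}\,\overline W_T^{\,1/k}+\sqrt T\Big).$$

The assumption on $\mathcal U$ lets us combine separate doubts about different pairs into one alternative market.

**Lemma 5.2.** *Let $\mathcal U$ be private or a lattice. Given disjoint pairs $c_1,\dots,c_m$ and $v^1,\dots,v^m\in\mathcal U$, there is $v\in\mathcal U$ with $w_v(c_l)\ge w_{v^l}(c_l)$ for all $l$ and $\Lambda(v)\ge\prod_l\Lambda(v^l)$.*

*Proof.* If $m=0$, take $v=\hat u$. In a private class, give the agents of $c_l$ their utilities from $v^l$, and give all other agents their utilities from $\hat u$. The claim follows because $\Lambda$ is a product over agents of factors at most $1$.

In a lattice, take the coordinatewise maximum. We have $\ell(v\vee v')+\ell(v\wedge v')=\ell(v)+\ell(v')$ and $\ell(v\wedge v')\ge\ell(\hat u)$. Hence $\Lambda(v\vee v')\ge\Lambda(v)\Lambda(v')$. ∎

The main lemma says that a matching which is hard to price is inefficient in some fairly likely market.

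**Lemma 5.3.** *Let $\mathcal U$ be private or a lattice. On $G$, there are a plausible $v$ and a linear form $f\le\operatorname{gap}(X;\cdot)$, with at most $4k+2$ nonzero coefficients, each $\pm1$, such that*
$$\lambda\le\frac1T+2\omega+2\Lambda(v)^{1/k}f(v)^+.$$

*Proof.* If $\lambda\le1/T$, take $v=\hat u$ and $f=0$. Otherwise let
$$h_c=\max_{v\in\mathcal U}\Big(g_c(v)-\frac{\lambda}{2\Lambda(v)}\Big),$$
attained at $v^c$. Transfers with $\tau(c)\ge h_c$ for all $c$ would have objective value at most $\lambda/2$, so none exist. Lemma 2.1 gives a family $Z$ with
$$\frac\lambda2\sum_{c\in Z}\frac1{\Lambda(v^c)}<\sum_{c\in Z}g_c(v^c)\le2N.\tag{8}$$
In particular, $\rho:=\min_{c\in Z}\Lambda(v^c)\ge1/(4NT)$.

The pairs in $Z$ are disjoint, so there are at most $k$ of them. Applying Lemma 5.2 to these pairs gives $v$ with $\Lambda(v)\ge\rho^k$. By (3), $v$ and all $v^c$ with $c\in Z$ are plausible. For each $c\in Z$,
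$$g_c(v^c)\le g_c(v)+\sum_{a\in c}\big|v^c_a(\mu(a))-v_a(\mu(a))\big|.$$
By plausibility and disjointness, the error terms sum to at most $\omega$. So (8) gives $\lambda\le2\rho\,(g_Z(v)+\omega)$. Take $f=g_Z$ and use $\rho\le\Lambda(v)^{1/k}\le1$. ∎

*Proof of Theorem 5.1.* Fix $u$, and combine (5) with Lemma 5.3. By (6), the terms $1/T$ and $2\omega$ contribute at most $(N\log T)^{O(b)}\sqrt T$ in total.

For the last term, put $s=4k+2$. Since $f(v)\le2N$ and $f\le\operatorname{gap}(X;\cdot)$, Lemma 4.2 gives, on $G$,
$$D\Lambda(v)\,(f(v)^+)^k\le H:=(2N)^{k-1}K_s\sum_{v'\in V_s}Q(v')\operatorname{gap}(X;v').$$
Hence $D\Lambda(v)^{1/k}f(v)^+\le D^{1-1/k}H^{1/k}$. By (2), $\sum_t\mathbb E_uH\le(2N)^{k-1}K_s^2\,\overline W_T$. Hölder's inequality and (6) now yield
$$\sum_t\mathbb E_u\big[\mathbf 1_GD^{1-1/k}H^{1/k}\big]\le(K_1^2T)^{1-1/k}\cdot2N\,K_s^{2/k}\,\overline W_T^{\,1/k}.$$
Finally, $s\le6k$ implies $K_s^{2/k}\le(N\log T)^{12Cb}$. ∎

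### 5.2 Bayesian guarantees

Bayesian welfare regret can be far below $\sqrt T$. The same exchange rate holds in that range too.

**Theorem 5.4.** *Suppose the agents' utility functions are independent under the prior. For every matching policy, the rule that minimizes posterior expected instability has*
$$R_T^{\rm B}\le8N^2\,T^{1-1/k}(W_T^{\rm B})^{1/k}+O\big(N^3\sqrt{T\log(NT)}\big).$$

The theorem follows from a one-round statement that involves no noise model.

**Lemma 5.5.** *Let the $u_a$ be independent across agents. Fix a matching $X$ in a market where at most $k$ pairs can be matched. Let $\varepsilon=\mathbb E\operatorname{gap}(X;u)$, and let $m_a$ be a median of $u_a(\mu(a))$. Then*
$$\min_\tau\mathbb E\,I(X,\tau;u)\le8N^2\varepsilon^{1/k}+\sum_a\mathbb E\,|u_a(\mu(a))-m_a|.$$

*Proof.* The minimum exists because the objective is continuous and coercive. If $\varepsilon\ge1$, take $\tau=0$. Otherwise fix $\kappa\in(8\varepsilon^{1/k},8]$.

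For a pair $c$, choose $h_c$ with $\mathbb E(g_c-h_c)^+=\kappa$. Since $|g_c|\le4$, we have $\mathbb P(g_c>h_c)\ge\kappa/8$. For $c=\{a\}$, put $h_c=-m_a-\kappa$. Then $\mathbb P(g_c>h_c)\ge1/2$ and
$$\kappa/2\le\mathbb E(g_c-h_c)^+\le\kappa+\mathbb E\,|u_a(\mu(a))-m_a|.$$

Suppose no $\tau$ meets all these thresholds, and take $Z$ from Lemma 2.1. The variables $g_c$ for $c\in Z$ are independent, and $\operatorname{gap}\ge\sum_Z(g_c-h_c)$. Choose $c_0\in Z$ to be a pair if $Z$ contains one. Restricting to the event that $g_c>h_c$ for all $c\in Z$ gives
$$\varepsilon\ge\mathbb E(g_{c_0}-h_{c_0})^+\prod_{c\in Z\setminus\{c_0\}}\mathbb P(g_c>h_c)\ge\frac\kappa4\Big(\frac\kappa8\Big)^{k-1}=2\Big(\frac\kappa8\Big)^k>\varepsilon,$$
a contradiction.

So some $\tau$ has $x_c\le(g_c-h_c)^+$ for all $c$. Apply (1) and let $\kappa\downarrow8\varepsilon^{1/k}$. ∎

*Proof of Theorem 5.4.* The likelihood factors over agents, so they remain independent under the posterior. Apply Lemma 5.5 to the posterior in each round. By Jensen's inequality, the first terms sum in expectation to at most $8N^2T^{1-1/k}(W_T^{\rm B})^{1/k}$.

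A median minimizes expected absolute error, so we may replace $m_a$ by the empirical mean clipped to $[-1,1]$. The resulting errors sum to at most $\omega$ on $G$ and at most $2N$ otherwise. Now use (4). ∎

### 5.3 Lower bounds

Some assumption on the class or the prior is needed.

**Example 5.6.** In a $2\times2$ market, split each pair's weight equally between its members, and let $w(1,1)=w(2,2)=1$. Let $\mathcal U=\{u,u'\}$, where $(w(1,2),w(2,1))$ is $(3/2,0)$ under $u$ and $(0,3/2)$ under $u'$. Always selecting the diagonal matching $X$ has zero welfare regret and produces identically distributed data in both markets. Yet $I(X,\tau;u)+I(X,\tau;u')\ge1$ for all $\tau$. Every pricing rule therefore has $\overline R_T\ge T/2$.

From now on, fix $k\ge2$. The market has $k$ customers and $k$ providers, all present in every round, with unstructured preferences. Asymptotic notation refers to $T\to\infty$.

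**Theorem 5.7.** *For every $\alpha\in[1/2,1)$, there is a matching policy with $\overline W_T=\widetilde O(T^\alpha)$ for which every pricing rule has $\overline R_T\ge T^{1-(1-\alpha)/k-o(1)}$.*

Let $X^*=\{(i,i)\}_i$ and $Y=\{(i,i+1)\}_i$, with indices modulo $k$. For small $\delta>0$, define $u^\delta$ by giving weight $1/2$ to the pairs of $X^*$, weight $1/2-\delta$ to the pairs of $Y$, and weight $0$ to all others. Each weight is split equally between the two agents.

Then $\operatorname{gap}(Y;u^\delta)=k\delta$. Every matching other than $X^*$ and $Y$ has at most $k-1$ pairs of positive weight, and hence has gap at least $1/2$.

The next lemma compares $k$ perturbed markets at once.

**Lemma 5.8.** *Let $u\in[-\frac12,\frac12]^d$ and $\theta\in(0,1]$ satisfy $\Delta:=w_u(X^*)-w_u(Y)<k\theta$. Obtain $u^{(i)}$ from $u$ by raising both coordinates of the pair $(i,i+1)$ by $\theta/2$. Suppose that under $u$, with probability at least $3/4$, the policy selects $X^*$ in at least $T/2$ rounds and matches each pair of $Y$ at most $m$ times. Then every pricing rule satisfies*
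$$\sum_{i=1}^kR_T(u^{(i)})\ge\frac{(k\theta-\Delta)T}4\exp\Big(-\frac{m\theta^2}4-\theta\sqrt{2km}\Big).$$

*Proof.* The pairs of $Y$ partition the agents, so their transfers sum to zero. By (1), for every $\tau$,
$$\sum_iI(X^*,\tau;u^{(i)})\ge\sum_ig_{(i,i+1)}(u^{(i)})=k\theta-\Delta.$$

After $(i,i+1)$ has been matched $n$ times, $Q(u^{(i)})=\exp(\theta S_{i,n}/2-n\theta^2/4)$, where $S_{i,n}$ is the sum of that pair's first $2n$ noise variables. Kolmogorov's inequality gives $\max_{n\le m}|S_{i,n}|\le\sqrt{8km}$ except with probability $1/(4k)$.

Hence, with probability at least $1/2$, the policy selects $X^*$ at least $T/2$ times and all $k$ ratios stay above the exponential in the statement. By (2), the sum to be bounded equals $\mathbb E_u\sum_t\sum_iQ^t(u^{(i)})\,I(X^t,\tau^t;u^{(i)})$, and the claim follows. ∎

*Proof of Theorem 5.7.* Put $\delta=1/\log T$ and $\eta=(\log T)^{-1/4}$. Set $\gamma_Y=(1-\eta)k\delta$, and $\gamma_X=1/4$ for $X\notin\{X^*,Y\}$.

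The policy first selects $X^*$ for $\lceil\sqrt T\rceil$ rounds, and each other matching $X$ for
$$m_X=\big\lceil4k(1-\alpha)\log T/\gamma_X^2\big\rceil=O(\log^3T)$$
rounds. Let $\bar w(X)$ be the average total report in the rounds assigned to $X$. If $\bar w(X^*)-\bar w(X)\ge\gamma_X$ for all $X\ne X^*$, the policy commits to $X^*$. Otherwise it follows the matchings of a fresh run of MatchUCB. That algorithm has worst-case instability, and hence welfare regret, $\widetilde O(N^{3/2}\sqrt T)$ [JWW+21].

The difference $\bar w(X^*)-\bar w(X)$ is Gaussian with variance at most $2k(1/m_X+T^{-1/2})$. If some $X$ is better than $X^*$, the probability of committing is therefore at most
$$\exp\Big(-\frac{(1-\alpha)\log T}{1+m_X/\sqrt T}\Big)=O(T^{\alpha-1}).$$
So $\overline W_T=\widetilde O(T^\alpha)$.

Under $u^\delta$, the mean of each difference exceeds its threshold by $\Omega((\log T)^{1/4})$ standard deviations. The policy thus commits with probability $1-o(1)$. Apply Lemma 5.8 with $u=u^\delta$, $\theta=(1+\eta)\delta$ and
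$$m=\sum_{X\ne X^*}m_X=(1+o(1))\frac{4(1-\alpha)\log T}{k\delta^2}.$$
Here $k\theta-\Delta=k\eta\delta=T^{-o(1)}$ and $\theta\sqrt{2km}=O(\sqrt{\log T})$, while $m\theta^2/4=(1+o(1))(1-\alpha)(\log T)/k$. ∎

## 6 Thompson Sampling

The policy in Theorem 5.7 was built to be hard to price. We now show that a standard policy is just as hard. Let the prior be uniform on $[-1,1]^d$. In each round, Thompson sampling draws $\tilde u$ from the posterior and selects a maximum-weight matching for $\tilde u$.

**Theorem 6.1.** *In the $k\times k$ market with $k\ge2$, Thompson sampling satisfies*
$$W_T^{\rm B}=O(\log^3T)\qquad\text{and}\qquad\min_{\text{pricing rules}}R_T^{\rm B}=T^{1-1/k+o(1)}.$$

The minimum includes all rules that use stable transfers for the sample $\tilde u$. For $k\ge3$, Thompson sampling is therefore polynomially worse than MatchUCB, even under its own prior.

We need two facts about its exploration, proved in Appendix B. Let $n_X(T)$ be the number of rounds up to $T$ in which it selects $X$.

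**Lemma 6.2.** *Thompson sampling has $W_T^{\rm B}=O(\log^3T)$.*

**Lemma 6.3.** *Suppose $u\in[-0.3,0.3]^d$ has a unique optimal matching. Almost surely under $u$, every other matching $X$ satisfies*
$$\limsup_{T\to\infty}\frac{n_X(T)}{\log T}\le\frac{4k}{\operatorname{gap}(X;u)^2}.$$

*Proof of Theorem 6.1.* The upper bounds follow from Lemma 6.2 and Theorem 5.4.

For the lower bound, fix $\eta\in(0,1/4]$ and let $\delta$ be a sufficiently small constant depending on $k$ and $\eta$. Let $B$ be the box of vectors within $\eta\delta/4$ of $u^\delta$ in every coordinate. For $u\in B$, the unique optimum is $X^*$. The gap of $Y$ lies in $[(1-\eta)k\delta,(1+\eta)k\delta]$, and all other nonzero gaps are at least $1/4$.

Let $L$ be the number of matchings. By Lemma 6.3, almost surely,
$$\limsup_{T\to\infty}\frac{\sum_{X\ne X^*}n_X(T)}{\log T}\le\frac4{k\delta^2(1-\eta)^2}+64kL<A:=\frac{4(1+\eta)}{k\delta^2(1-\eta)^2},$$
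where the strict inequality holds because $\delta$ is small.

Thus each $u\in B$ satisfies the hypothesis of Lemma 5.8 for all large $T$, with $m=A\log T$ and $\theta=(1+2\eta)\delta$. By dominated convergence, the set $B_T\subseteq B$ on which it holds eventually has at least half the volume of $B$. On $B_T$ we have $k\theta-\Delta\ge k\eta\delta$, so every pricing rule satisfies
$$\sum_iR_T(u^{(i)})\ge T^{1-\zeta/k-o(1)},\qquad\zeta=\frac{(1+\eta)(1+2\eta)^2}{(1-\eta)^2}.$$
The $o(1)$ term depends on neither $u$ nor the rule.

Integrate over $B_T$. Each map $u\mapsto u^{(i)}$ is a translation within the support of the uniform prior, so the left side integrates to at most $kR_T^{\rm B}$. Hence $R_T^{\rm B}\ge T^{1-\zeta/k-o(1)}$. Let $\eta\to0$. ∎

## 7 Which Learning Algorithms Can Be Priced?

For private and lattice classes, every policy with sublinear worst-case welfare regret can be given sublinear instability by transfers alone. The guaranteed rate deteriorates with the length of the longest possible exchange. To retain a $\sqrt T$ rate with unstructured preferences, a policy must rule out each blocking pair separately, in the sense of Corollary 4.3.

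Our lower bounds concern unstructured preferences and are asymptotic at fixed market size. For typed or linear preferences, it remains open whether the number of types or the dimension can replace $k$ in the exponent. Example 5.6 raises a second question: which forms of dependence between agents' preferences still admit a second welfare theorem?

## A Proof of Lemma 4.2

**The set $V_s$.** For each coordinate $e$, cut the line at the points
$$u_e\pm\frac1{2rT}\Big(1+\frac1{2r^2}\Big)^j,\qquad j=0,1,2,\dots$$
Only $O(r^2\log(rT))=(N\log T)^{O(1)}$ of the resulting closed intervals meet $[-1,1]$. Two points $v_e,v'_e$ in the same interval satisfy
$$|v_e-v'_e|\le\max\Big\{\frac1{rT},\ \frac{|v_e-u_e|}{2r^2}\Big\}.\tag{9}$$

Consider every choice of a set $S$ of at most $s+4$ blocks, one interval for each coordinate in $S$, and a form with coefficients in $\{-1,0,1\}$ supported on $S$. Take the points of $\mathcal U$ that lie in the chosen intervals and agree with $u$ outside $S$. If this compact set is nonempty, add to $V_s$ a maximizer of the form over it. There are $(N\log T)^{O(sb)}$ choices in all.

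**Rounding.** Let $v$ and $f$ be given. Let $S$ consist of the blocks attaining $D$ and the blocks on which $f$ depends. Let $v''$ equal $v$ on $S$ and $u$ elsewhere. Then $v''\in\mathcal U$, $f(v'')=f(v)$, and
$$Q(v'')=\Lambda_S(v)/\Lambda_S(u)\ge D\Lambda(v).$$

Let $v'\in V_s$ be the point chosen for $S$, $f$ and intervals containing the coordinates of $v''$. Then $f(v')\ge f(v)$.

On $G$, both $u$ and $v$ are plausible, so $\sqrt{n_e}\,|v_e-u_e|\le2r$. By (9), $\sqrt{n_e}\,|v_e-v'_e|\le1/r$ for each coordinate $e$ in $S$. Changing such a coordinate from $v_e$ to $v'_e$ therefore increases $\ell$ by at most $1+1/(2r^2)\le2$. Hence
$$Q(v')\ge e^{-2(s+4)b}\,Q(v'')\ge D\Lambda(v)/K_s.\qquad∎$$

## B Proofs for Section 6

In this appendix, conditional probabilities are taken given the past matchings and reports. Under the posterior, the coordinates are independent. Coordinate $e$ has law $\mathcal N(\bar y_e,1/n_e)$ conditioned on $[-1,1]$, or the uniform law if $n_e=0$.

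### B.1 Proof of Lemma 6.2

Given the past, $u$ and $\tilde u$ are independent and identically distributed. Let $X^\circ$ and $X$ be their respective optimal matchings, which are almost surely unique. Let $\omega^\circ$ and $\omega$ be the widths of these matchings. The quantity
$$\Gamma=\operatorname{gap}(X;u)+\operatorname{gap}(X^\circ;\tilde u)=(w_u-w_{\tilde u})(X^\circ)+(w_{\tilde u}-w_u)(X)$$
is symmetric in $u$ and $\tilde u$, and lies in $[0,4N]$. By symmetry,
$$\mathbb E\operatorname{gap}(X;u)=\tfrac12\mathbb E\,\Gamma\le\mathbb E\big[\Gamma\,\mathbf 1\{\omega\ge\omega^\circ\}\big].$$

Both vectors are plausible except with probability $2/(NT^2)$. When they are plausible and $\omega\ge\omega^\circ$, we have $\Gamma\le2\omega$.

Let $\Delta(u)$ be the gap of the second-best matching. If $\Gamma>0$, then $X\ne X^\circ$, so $\Gamma\ge\Delta(u)$. On the event above, it follows that $\Gamma\le4\omega^2/\Delta(u)$. Summing over rounds with (4) gives
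$$W_T^{\rm B}\le O(1)+\mathbb E\min\big\{4NT,\ O(\log^2T)/\Delta(u)\big\}.$$

The weights of two distinct matchings differ by a nonzero linear form in $u$. Hence $\mathbb P(\Delta(u)\le x)=O(x)$ under the uniform prior, and the expectation is $O(\log^3T)$. ∎

### B.2 Proof of Lemma 6.3

We use Lévy's extension of the Borel–Cantelli lemma. It states that, almost surely, a sequence of adapted events occurs infinitely often if and only if the sum of their conditional probabilities diverges.

**Every pair is matched infinitely often.** Fix a pair $c$. Suppose the sample gives $c$ weight above $1.4$ and every other pair weight at most $0.7$. Then $c$ is matched, since adding it to a matching displaces at most two pairs.

Consider the event that $c$ is matched only finitely often. Its posterior is then eventually constant and has full support. Every other pair either has an eventually constant posterior with full support or, by the strong law, has a posterior concentrating at its true weight, which is at most $0.6$. So the conditional probability of matching $c$ stays bounded away from zero. By Lévy's lemma, the event has probability zero.

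**The optimum is selected in almost all rounds.** It follows that $\bar y\to u$ and that the posterior concentrates at $u$. The conditional probability of selecting the optimal matching $X^\circ$ therefore tends to $1$. By the strong law for bounded martingale differences, $n_{X^\circ}(t)/t\to1$.

**Other matchings are selected logarithmically often.** Fix $X\ne X^\circ$ with gap $\Delta$, and fix $\varepsilon>0$. Put $A=4k(1+\varepsilon)/\Delta^2$.

Eventually $|\bar y_e|\le1/2$ and $n_e\ge1$ for all $e$, so each $\mathcal N(\bar y_e,1/n_e)$ gives $[-1,1]$ probability at least $1/3$. The posterior probability of any event is then at most $3^d$ times its probability under the unconditioned Gaussians.

Consider a round $t$ with $n_X(t-1)\ge A\log t$. Under those Gaussians, $w(X^\circ)-w(X)$ has mean $\Delta+o(1)$ and variance at most
$$\frac{2k}{n_X(t-1)}+\frac{2k}{n_{X^\circ}(t-1)}\le(1+o(1))\frac{2k}{A\log t}.$$
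The conditional probability of selecting $X$ in such a round is therefore at most $3^d\,t^{-(1+\varepsilon)(1-o(1))}$, which is summable.

By Lévy's lemma, $X$ is selected in only finitely many such rounds. Hence $n_X(T)\le A\log T+O(1)$ almost surely, with a constant depending on the sample path. Let $\varepsilon\to0$ along a sequence. ∎
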